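# A SHARP SATURATION THRESHOLD FOR UNIQUENESS OF WEIGHTS IN SINGLE-HIDDEN LAYER NETS WITH SMOOTH SIGMOIDS

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

When a neural net is fitted to data, one would like its input/output map to determine its weights, apart from relabelings of neurons and sign flips. For one hidden layer and an odd activation $\sigma$, Albertini, Sontag, and Maillot [1] reduced this question to the linear independence of the functions $\sigma(bx+\beta)$, which they called property **IP**. They obtained that property from a condition on the complex singularities of $\sigma$. This covers $\arctan$, as well as Sussmann's earlier case of $\tanh$ [10].

Two other observations in [1] suggest that singularities may be beside the point. If there are no offsets, it is enough that $\sigma$ be smooth and have infinitely many nonzero Taylor coefficients. If all slopes are equal, it is enough that $\sigma$ be a nonconstant squashing function. One is led to ask whether smoothness, together with saturation at two distinct levels, always gives **IP**.

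We show that it does not, and we find exactly how fast the saturation must be. Throughout, $\sigma$ is odd, has bounded derivatives of all orders, and tends to $1$ at $+\infty$; it need not be monotone. If $|\sigma(x)-1|$ is eventually at most

$$\exp\big(-a(\log\log x)^2\big)$$

for some $a>0$, then **IP** holds. If $a$ is replaced by any function that tends to zero, however slowly, there is a counterexample: a three-neuron net and a six-neuron net, both with small integer weights, have the same behavior. There are also counterexamples as close to $\tanh$ as one wishes.

Work since [1] has established uniqueness for further activations, including Gaussian and rational ones [6, 7], most of those in common use [5], and generic analytic ones [12]. In the other direction, integrated B-splines are classical dependent sigmoids, but they have only finitely many derivatives. Vlačić and Bölcskei [11] construct meromorphic activations with prescribed relations among translates, a kind of relation that the sigmoids considered here cannot satisfy. The parallel literature on wavelets points toward independence. Two-scale difference equations have no nonzero smooth solutions of compact support [4], and Schwartz functions have independent dilates and translates under various additional hypotheses [3]. We know of no earlier dependent sigmoid with bounded derivatives of all orders, nor of an earlier sharp criterion of this type.

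## 2 Smooth Sigmoids

Recall from [1] that $\sigma$ satisfies **IP** if the functions $1,\sigma(b_1x+\beta_1),\dots,\sigma(b_lx+\beta_l)$ are linearly independent whenever all $b_i\ne0$ and $(b_i,\beta_i)\neq\pm(b_j,\beta_j)$ for $i\ne j$. For odd $\sigma$, this implies that irreducible single-hidden layer nets with equal behaviors differ only by sign flips and node permutations ([1], Lemma 2.2).

**Definition 2.1** A *smooth sigmoid* is an odd $C^\infty$ function $\sigma:\mathbb R\to\mathbb R$, each of whose derivatives is bounded, such that $\sigma(x)\to1$ as $x\to+\infty$. Its *saturation error* is
$$r_\sigma(X)=\sup_{x\ge X}|\sigma(x)-1|.\qquad\square$$

**Theorem 1** *Let $\varepsilon(X)$ be any positive function tending to zero as $X\to\infty$. There is a smooth sigmoid $\sigma$ such that*
$$r_\sigma(X)\le\exp\big(-\varepsilon(X)(\log\log X)^2\big)$$
*for all large $X$ and, for all real $x$,*
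$$2\sigma(6x)-\sigma(3x)-\sigma(2x)=\sum_{\pm}\big[\,2\sigma(18x\pm6)-\sigma(9x\pm3)-\sigma(6x\pm2)\,\big].\tag{1}$$

**Theorem 2** *Let $\sigma$ be a smooth sigmoid. Assume that, for some $a>0$, the inequality*
$$r_\sigma(X)\le\exp\big(-a(\log\log X)^2\big)$$
*holds for arbitrarily large $X$. Then $\sigma$ satisfies* **IP**.

Both sides of (1) are behaviors of irreducible nets. Fixing the architecture does not restore uniqueness: placing four terms on each side, and sharing the ninth, gives two inequivalent five-neuron nets.

We use the following conventions. The sup norm is $\|\cdot\|$, and $S_\lambda g(x)=g(x/\lambda)$. The *spectrum* of a bounded function is the support of its distributional Fourier transform. The Fourier multiplier with symbol $P(\xi)$ is written $P(D)$, so that $e^{\mathrm iyD}g=g(\cdot+y)$. The letters $C,c$ denote positive constants that may change from line to line.

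Fix an even cutoff $\chi$, supported in $[-1,1]$ and equal to $1$ on $[-\frac12,\frac12]$, with $\|\chi^{(r)}\|\le C^{r+1}r!^2$. Repeated integration by parts gives the standard fact:

**(G)** If $F$ is defined on a torus, or supported in the unit ball, and $|\partial^\alpha F|\le B\Lambda^{|\alpha|}\alpha!^2$ for all $\alpha$, then $|\hat F(y)|\le CB\exp(-c\sqrt{|y|/\Lambda})$.

By Cauchy's estimates, the conclusion holds with $\Lambda=1$ for $F(k)=\chi(|k|)\Psi(k)$, whenever $\Psi$ is analytic and bounded by $B$ on the complex ball of radius $2$.

## 3 The Example

Consider the operators
$$A=\tfrac12(S_2+S_3),\qquad Tg(x)=g(3x+1)+g(3x-1).$$
We look for a smooth sigmoid $\sigma_0$ for which $f=(I-A)\sigma_0$ satisfies $Tf=f$. Then $\sigma=S_6\sigma_0$ satisfies (1).

Define $M_k$, $k\in\mathbb Z$, by $M_0=1$ and $M_{k+1}(\xi)=2\cos(3^k\xi)M_k(\xi)$. On functions with spectrum near $\pm\pi/2$, put
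$$T_k=S_3^{-k}M_k(D).$$
Since $TT_k=T_{k+1}$, every convergent sum $\sum_{k\in\mathbb Z}T_kh$ is fixed by $T$. Smoothness of this sum requires $M_k(D)h$ to decay faster than exponentially. We will arrange this using the fact that the cosine vanishes at every $3^k\pi/2$. The factor $I-A$, suggested by renewal theory, will let us move all other frequencies to $\pi/2$.

Let $\omega(t)=3+\psi(\log(1+t))$, where $\psi$ is concave, increasing, and unbounded, with $\psi(0)=0$ and slope at most $1$. Choose $\psi$ to grow so slowly that
$$\varepsilon(X)\,\omega(\log\log X)^6\to0.\tag{2}$$
Then $\omega(t^2)\le2\omega(t)$, the functions
$$w(t)=t/\omega(t)^2,\qquad E(t)=t^2/\omega(t)^6$$
are nondecreasing, and $w$ has slope at most $1$. Set
$$W(x)=\exp w(\log(1+|x|)),\qquad \|g\|_W=\|Wg\|.$$
We have $W(0)=1$, $W(x+y)\le W(x)(1+|y|)$, and $W(4x)\le4W(x)$.

### 3.1 A Trigonometric Series

The first lemma uses a signed mixture of Riesz-type products whose mixing weights have vanishing moments. That device goes back to Kahane's treatment of Piatetski-Shapiro's theorem; see Lev and Olevskii [8].

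**Lemma 3.1** For each large integer $j$ there is a formal series $\nu=\sum_n\nu_ne^{\mathrm in\xi}$, with real coefficients $\nu_n=\nu_{-n}$, such that:

1. $\nu_0=1$, $\nu_n=0$ for $0<|n|<3^j$, and $|\nu_n|\le W(n)^{-2}$ for all $n$.
2. For $k\ge2j$, the $n$th coefficient of $M_k\nu$ has modulus at most $e^{-ck\omega(k)}/W(n)$.

*Proof.* Write $[F]_1$ and $[F]_\infty$ for the sum and the supremum of the moduli of the coefficients of $F$. For a large integer $b$, let $\Gamma$ be the multiple of $(\sin\xi)^{3^b-1}$ whose constant coefficient is $1$. Its frequencies are the numbers $2r$ with $|r|\le(3^b-1)/2$. Also $[\Gamma]_\infty=1$, and the normalizing factor is at most $3^b$.

If $\xi$ is within $3^{-b/4}$ of $\pi/2+\pi\mathbb Z$, then $|\cos3^i\xi|\le3^{-b/8}$ for $0\le i\le b/8$. Otherwise, $\Gamma(\xi)\le3^b\exp(-c3^{b/2})$. As $M_b\Gamma$ has at most $3^{b+1}$ terms, it follows that
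$$[M_b\Gamma]_1\le e^{-b^2/100}.\tag{3}$$

For each level $l\in\{j,2j,4j,\dots\}$, take $b=\lceil\omega(l)\rceil$, $N=\lfloor l/b\rfloor$, and $s=\lfloor N/10\rfloor$. Let $\Gamma_i(\xi)=\Gamma(3^{l+ib}\xi)$ for $0\le i<N$. In the balanced ternary expansion of half the frequency, these polynomials occupy disjoint blocks of digits within $[l,2l)$. Thus coefficients simply multiply in products over different blocks or levels.

Let $t_a=(s+a)/(3s)$ for $0\le a\le s$. Lagrange interpolation gives real $\gamma_a$ with
$$\sum_a\gamma_a=1,\qquad\sum_a\gamma_at_a^r=0\quad(1\le r\le s),\qquad\sum_a|\gamma_a|\le\binom{2s}{s}2^s\le8^s.$$
Put $V=\sum_a\gamma_a\prod_i(1-t_a\Gamma_i)$. Since $\frac13\le t_a\le\frac23$,
$$[V]_\infty\le8^s(2/3)^N\le(5/6)^N.$$
Let $F_l$ be $1-V$ divided by its constant coefficient, and let $\nu=\prod_lF_l$.

All frequencies of $\nu$ are multiples of $3^j$. If $l$ is the highest level that contributes a nonzero frequency to $n$, then $|n|<3^{2l}$ and
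$$|\nu_n|\le2(5/6)^N\le e^{-6l/\omega(l)^2}\le W(n)^{-2}.$$
This proves 1.

Given $k\ge2j$, choose the level with $2l\le k<4l$. By the moment conditions, $F_l$ is a combination of at most $2^N$ products of the $\Gamma_i$. Each product has more than $s$ factors, and a coefficient of modulus at most $2\cdot8^s$. Pair each factor $\Gamma_i$ with the factor $M_b(3^{l+ib}\xi)$ of $M_k$. The product of the other levels has coefficients bounded by $1$, so (3) gives
$$[M_k\nu]_\infty\le2^{k+N+1}8^se^{-sb^2/100}\le e^{-ck\omega(k)}.$$
On the other hand, $M_k$ has degree less than $3^k$, so by 1 the $n$th coefficient of $M_k\nu$ is also bounded by $e^{Ck}W(n)^{-2}$. The geometric mean of these two bounds gives 2. ∎

### 3.2 Moving Frequencies

For $v\in\mathbb Z^2$ write $S^v=S_2^{v_1}S_3^{v_2}$ and $\ell(v)=v_1\log2+v_2\log3$. Baker's theorem ([2], Theorem 3.1) gives $|\ell(v)|\ge(2|v|)^{-C}$ for $v\ne0$. Hence, for real $t$ and $0<\delta<1$, there is a $v$ with
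$$|\ell(v)-t|\le\delta,\qquad|v|\le C(|t|+\delta^{-C}).\tag{4}$$
Indeed, Dirichlet's theorem gives $v'$ with $|v'|\le C/\delta$ and $0<\ell(v')\le\delta$. Then $\ell(v')\ge c\delta^C$, and it suffices to add a multiple of $v'$ to $(\lfloor t/\log2\rfloor,0)$.

The next lemma says that, modulo the range of $I-A$, these dilations are close to the identity.

**Lemma 3.2** Let $L$ be a large integer and $|v|\le L$. There are $\rho\in[\frac12,2]$ and real numbers $q_n,u_z$ such that, on bounded functions,
$$S^v-I=\sum_{n\in\mathbb Z}q_nS_\rho^n+(I-A)\sum_{z\in\mathbb Z^2}u_zS^z,$$
where
$$|q_n|\le C\frac{|v|}{L}e^{-c\sqrt{|n|}},\qquad|u_z|\le CL^2e^{-c\sqrt{|z|}/L}.$$

*Proof.* Associate to $S^z$ the function $e^{\mathrm iz\cdot\phi}$ on the two-torus. Then $I-A$ corresponds to $p(\phi)=1-(e^{\mathrm i\phi_1}+e^{\mathrm i\phi_2})/2$, and $|p(\phi)|\ge c|\phi|^2$ on $[-\pi,\pi]^2$.

Choose an integer $a$ with $\rho=2^a3^{-L}\in[\frac12,2]$. Near $y=0$, the equation
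$$\mathrm i\theta=a\log(1+y)-L\log(1-y)=(a+L)y\,(1+O(y))$$
defines an analytic function $y(\theta)=O(1/L)$ on $|\theta|\le2$. Let $q$ be the $2\pi$-periodic extension of
$$\chi(\theta)\big[(1+y(\theta))^{v_1}(1-y(\theta))^{v_2}-1\big].$$
The bracket is $O(|v|/L)$, so (G) gives the required bound on the Fourier coefficients $q_n$.

Now put
$$u(\phi)=\frac{e^{\mathrm iv\cdot\phi}-1-q(a\phi_1-L\phi_2)}{p(\phi)}.$$
On a complex ball $|\phi|\le c/L$, the numerator extends to a bounded analytic function. It vanishes where $p=0$, because there $e^{\mathrm i\phi_1}=1+y$ and $e^{\mathrm i\phi_2}=1-y$ with $y=y(a\phi_1-L\phi_2)$. Using $(p,\phi_1)$ as coordinates, we see that $u$ is analytic and $O(L)$ on a smaller ball of radius $c'/L$.

At real points outside half of that ball, $1/p$ is analytic and $O(L^2)$ on a neighborhood of radius $c/L^2$. Therefore $|\partial^\alpha u|\le(CL^2)^{|\alpha|+1}\alpha!^2$ on the whole torus, and (G) bounds the coefficients $u_z$.

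The resulting identity of absolutely convergent Fourier series gives the operator identity. Finally, take real parts of the coefficients. ∎

### 3.3 The Construction

A *packet* is a real odd continuous function $g$ with spectrum in $\{1\le|\xi|\le2\}$ and $\|g\|_W<\infty$. Define
$$\operatorname{cost}(e)=\inf\sum_i\exp\big(|\log\lambda_i|^{1/3}\big)\|g_i\|_W,$$
the infimum being over countable expansions $e=\sum_iS_{\lambda_i}g_i$ with packets $g_i$ and $\lambda_i>0$. The cost is countably subadditive and dominates the sup norm.

**Lemma 3.3** Every $e$ of finite cost can be written as $e=f+(I-A)u+e'$, where $f$ and $u$ are real, odd, and continuous, and:

1. $\operatorname{cost}(e')\le\frac12\operatorname{cost}(e)$.
2. $f$ is $C^\infty$, $Tf=f$, and $\|f^{(r)}\|\le C_r\operatorname{cost}(e)$ for all $r\ge0$.
3. $\|u\|\le C\operatorname{cost}(e)$, and $|u(x)|\le C\operatorname{cost}(e)\exp(-cE(\log\log x))$ for $x\ge3$.

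The constants do not depend on $e$.

*Proof.* By summation, it suffices to treat $e=S_\lambda g$, where $g$ is a packet with $\|g\|_W=\exp(-|\log\lambda|^{1/3})$, and to obtain $\operatorname{cost}(e')\le\frac14$ with uniform bounds on $f$ and $u$.

*Step 1: cutting into pieces.* Let $m_*$ be a large fixed integer, and let $m$ range over the integers $m\ge m_0=m_*+\lceil|\log\lambda|^{1/6}\rceil$. Put $Z_m=\exp(w(m)^2)$. Let $g_{m_0}$ be $g$ times the indicator of $|x|\le Z_{m_0}$. For $m>m_0$, let $g_m$ be $g$ times the indicator of $Z_{m-1}<|x|\le Z_m$. Then
$$\|g_m\|_W\le1,\qquad\|g_m\|\le C_*e^{-cE(m)}.\tag{5}$$
The second bound follows from the size of $g$ when $m=m_0$, and from $\|g_m\|\le1/W(Z_{m-1})$ otherwise. The constant $C_*$ depends on $m_*$, but it will not enter the estimate of $e'$.

Call an operator an *$m$-filter* if it is convolution with a real even kernel bounded by $e^{Cm}(1+|y|)^{-3}$. Such an operator has norm at most $e^{Cm}$ for both $\|\cdot\|$ and $\|\cdot\|_W$, and a composition of two is another. A real even symbol supported in $[-3,3]$, with $C^3$ norm at most $e^{Cm}$, defines an $m$-filter.

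Fix a smooth real even $\Phi$, supported in $\frac12<|\xi|<3$ and equal to $1$ near $1\le|\xi|\le2$. Thus $g=\sum_m\Phi(D)g_m$. For each $m$, a partition of unity splits $\Phi$ into at most $e^{Cm}$ symbols $\varphi_i$ of $m$-filters, each supported in a pair of opposite intervals of length $3^{-2m}/100$.

By (4), we can write $S_\lambda=S^{v_i}S_{\mu_i}$, with $|v_i|\le e^{Cm}$ and $\mu_i\in[\frac14,4]$, in such a way that $h_i=S_{\mu_i}\varphi_i(D)g_m$ has spectrum in
$$I_m=\big\{\xi:\ \big||\xi|-\pi/2\big|\le3^{-2m}\big\}.$$
Suppressing the dependence of these objects on $m$, we have $e=\sum_m\sum_iS^{v_i}h_i$.

*Step 2: moving the pieces.* On the complex disc $|\xi-\pi/2|\le\frac1{10}$, we have $|M_k|\le(2/3)^{|k|}$ for $k\le0$, and these functions are positive at the center. On the disc $|\xi-\pi/2|\le3^{1-2m}$, we have $|M_k|\le3^{-km/2}$ for $0\le k\le m$. Hence
$$K=\sum_{k=-m^2}^mM_k$$
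satisfies $|K|\ge\frac12$ on the smaller disc. Cutting off and using Cauchy's estimates, we find that on functions with spectrum in $I_m$ the operators
$$K(D)^{-1},\qquad(3/2)^{|k|}M_k(D)\ \ (k\le0),\qquad3^{km/2}M_k(D)\ \ (0\le k\le m)\tag{6}$$
act as $m$-filters, uniformly in $k$.

Let $h=K(D)^{-1}\sum_ih_i$. Then
$$\sum_iS^{v_i}h_i-\sum_{k=-m^2}^mT_kh=\sum_i(S^{v_i}-I)h_i-\sum_{k=-m^2}^m(S_3^{-k}-I)M_k(D)h.\tag{7}$$
The right side has at most $e^{Cm}$ terms. Each is of the form $(S^v-I)b$, where $b$ is a packet, $|v|\le e^{Cm}$, $\|b\|_W\le e^{Cm}$, and $\|b\|\le e^{Cm}\|g_m\|$.

Apply Lemma 3.2 to each term, with $L=\lceil e^{Bm}\rceil$ and $B$ a sufficiently large constant. This writes (7) as $e_m'+(I-A)u_m$, where $\operatorname{cost}(e_m')\le e^{-m}$ and, for $t\ge1$,
$$\|u_m\|\le e^{Cm}\|g_m\|,\qquad|u_m(e^t)|\le e^{Cm}\Big(W(e^{t/2})^{-1}+e^{-c\sqrt t/L}\Big).\tag{8}$$
The two terms in the last bound come from the indices with $|\ell(z)|\le t/2$ and $|\ell(z)|>t/2$ respectively.

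Put $u=\sum_mu_m$. This converges uniformly, by (5) and (8). To estimate $u(e^t)$, use the second bound in (8) when $m\le(\log t)/(4B)$. These terms total at most $Ct^C\exp(-ct^{1/4})$. By the first bound, the others total at most $C\exp(-cE(\log t))$. This proves 3.

*Step 3: producing fixed points of $T$.* Take the series of Lemma 3.1 with $j=\lceil m^2/\omega(m)\rceil$, and set
$$\tilde h=\sum_n\nu_nh(\cdot+n).$$
The function $h$ is a sum of at most $e^{Cm}$ terms, each an $m$-filter applied to a function bounded by $1$ and supported in $|x|\le4Z_m$. So $\sum_n(1+|x+n|)|h(x+n)|\le e^{Cm}Z_m^2$ for all $x$. Consequently, for any sequence $(a_n)$,
$$\Big\|\sum_na_nh(\cdot+n)\Big\|_W\le e^{Cm}Z_m^2\,\sup_nW(n)|a_n|.\tag{9}$$
Now $\log Z_m=m^2/\omega(m)^4$ and $\log W(3^j)\ge m^2/(4\omega(m)^3)$. Thus $\tilde h$ is a packet with spectrum in $I_m$, and
$$\|\tilde h-h\|_W\le\exp\big(-m^2/(5\omega(m)^3)\big).\tag{10}$$

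Moreover,
$$\|M_k(D)\tilde h\|_W\le e^{-ck\omega(k)}\qquad\text{for all }k>m.\tag{11}$$
For $k\ge2j$, this follows from (9) and part 2 of Lemma 3.1, since $e^{Cm}Z_m^2\le e^{Ck}$. For $m<k<2j$, apply (6) to the factor $M_m$. The remaining factors form a sum of at most $2^k$ translations by at most $3^k$. The norm is therefore at most $e^{Ck}3^{-m^2/2}$, and $m^2\ge ck\omega(k)$ in this range.

Let $f_m=\sum_{k\in\mathbb Z}T_k\tilde h$. Bernstein's inequality gives $\|(T_k\tilde h)^{(r)}\|\le(2\cdot3^k)^r\|M_k(D)\tilde h\|$. By (5), (6), (10), and (11),
$$\|f_m^{(r)}\|\le C_*e^{C_rm-cE(m)}+\sum_{k>m}(2\cdot3^k)^re^{-ck\omega(k)}.$$
This is summable in $m$ for every $r$, so $f=\sum_mf_m$ satisfies 2.

What remains of $e$ is $e'=\sum_m(e_m'+e_m'')$, where
$$e_m''=\sum_{k=-m^2}^mT_k(h-\tilde h)-\sum_{k<-m^2}T_k\tilde h-\sum_{k>m}T_k\tilde h.$$
These three sums each have cost at most $e^{-m}$, by (10), (6), and (11) respectively. Hence $\operatorname{cost}(e')\le4\sum_{m\ge m_*}e^{-m}\le\frac14$. ∎

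*Proof of Theorem 1.* The function $e_0=(I-A)\tanh$ is odd and of Schwartz class. Choose a smooth real even $\Psi$, supported in $1<|\xi|<2$, with $\sum_\lambda\Psi(\lambda\xi)=1$ for $\xi\neq0$, where $\lambda$ runs over the integer powers of $\sqrt2$. Then
$$e_0=\sum_\lambda S_\lambda g_\lambda,\qquad\hat g_\lambda(\xi)=\lambda^{-1}\Psi(\xi)\hat e_0(\xi/\lambda).$$
Here $\|g_\lambda\|_W\le C\min(\lambda,1/\lambda)$, so $e_0$ has finite cost.

Apply Lemma 3.3 to $e_0$, then to its remainder, and so on. Summing, we get $e_0=f+(I-A)u$, with $f$ and $u$ as in parts 2 and 3 of that lemma.

The function $\sigma_0=\tanh-u$ is odd and continuous, tends to $1$ at $+\infty$, and satisfies $(I-A)\sigma_0=f$. Since $A^n\sigma_0\to\sigma_0(0)=0$ pointwise, $\sigma_0=\sum_{n\ge0}A^nf$. For $r\ge1$ we have $\|(A^nf)^{(r)}\|\le2^{-nr}\|f^{(r)}\|$, so $\sigma_0$ is a smooth sigmoid.

Finally, $\sigma=S_6\sigma_0$ satisfies (1), and $r_\sigma(X)\le C\exp(-cE(\log\log X))$ for large $X$. By (2), this gives the required bound. ∎

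**Corollary 3.4** For every integer $r\ge0$ and every $\eta>0$, there is a smooth sigmoid that fails **IP** and whose derivatives of orders $0,\dots,r$ are uniformly within $\eta$ of those of $\tanh$.

*Proof.* Let $\sigma_1(x)=\sigma(bx)$, with $\sigma$ as in Theorem 1. As $b\to\infty$, the convolution $\sigma_1*\frac12\tanh'$ tends uniformly to $\tanh$, together with each derivative. Fix a large $b$, and replace the convolution by a sufficiently accurate finite symmetric Riemann sum of total weight $1$. The result is a smooth sigmoid $Q(D)\sigma_1$, where $Q$ is a nonzero exponential polynomial.

Equation (1) gives a relation $\sum_iP_i(D)S_{\lambda_i}\sigma_1=0$, with distinct $\lambda_i>0$ and nonzero exponential polynomials $P_i$. Since $S_\lambda Q(D)=Q(\lambda D)S_\lambda$, we obtain the nontrivial relation
$$\sum_i\Big(P_i(D)\prod_{k\ne i}Q(\lambda_kD)\Big)S_{\lambda_i}Q(D)\sigma_1=0.\qquad∎$$

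## 4 The Lower Bound

Assume from now on that $\sigma$ is a smooth sigmoid that fails **IP**. We first show that $\sigma$ is very small near certain frequencies. We then show that this is incompatible with rapid saturation, which makes $\sigma$ resemble the sign function at low frequencies.

After sign flips and a rescaling of $x$, the dependence relation reads
$$c_0+\sum_{i=0}^dP_i(D)S_{\lambda_i}\sigma=0,\qquad1=\lambda_0<\dots<\lambda_d.\tag{12}$$
Each $P_i$ is a nonzero finite combination of exponentials $e^{\mathrm i\gamma\xi}$ with real $\gamma$. Let $\nu$ be the least order of vanishing of the $P_i$ at $0$. Let $p_i$ be the value at $0$ of $P_i(\xi)/\xi^\nu$, so that not all $p_i$ are zero. Constants may now depend on $\sigma$ and on (12).

### 4.1 Localizing in Frequency

Fix a smooth $\varphi\ge0$, supported in $(-1,1)$, with integral $1$. For $0<\delta<\frac14$ and $\xi>0$, put
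$$\sigma_\xi=\varphi\Big(\frac{D-\xi}{\delta\xi}\Big)\sigma,\qquad N(\xi)=\|\sigma_\xi\|,\qquad G(\xi)=\sigma_\xi(0)/\gamma_\delta.$$
Here
$$\gamma_\delta=\frac{\delta}{\pi\mathrm i}\int\frac{\varphi(t)}{1+\delta t}\,dt$$
is the value that $\sigma_\xi(0)$ would have if $\sigma$ were the sign function. Note that $|\gamma_\delta|\ge\delta/4$.

The convolution kernel defining $\sigma_\xi$ has $L^1$ norm $C$ and sup norm $C\delta\xi$. Its $L^1$ norm stays bounded if the multiplier is composed with $(\xi/D)^r$. Thus, uniformly in $\delta$ and for all integers $r\ge0$ and all $X>0$,
$$N(\xi)\le C_r\xi^{-r},\qquad|G(\xi)|\le\frac{4N(\xi)}\delta,\qquad|G(\xi)-1|\le C\Big(\xi X+\frac{r_\sigma(X)}\delta\Big).\tag{13}$$

Suppose that $g$ has spectrum in $[\xi-b,\xi+b]$ with $b\le1$, and that $Q'$ and $Q''$ are bounded. Then $\|Q(D)g-Q(\xi)g\|\le Cb\|g\|$, because $(Q(\xi+bt)-Q(\xi))\chi(t/3)$ has $C^2$ norm $O(b)$.

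Filtering (12) gives $\sum_iP_i(D)S_{\lambda_i}\sigma_{\lambda_i\xi}=0$, and this identity may also be divided by $D^\nu$. Applying the preceding observation to the two versions, we obtain
$$(|P_0(\xi)|-C\delta\xi)\,N(\xi)\le C\sum_{i\ge1}N(\lambda_i\xi)\qquad(\delta\xi\le1),\tag{14}$$
$$\Big\|\sum_ip_iS_{\lambda_i}\sigma_{\lambda_i\xi}\Big\|\le C\xi\sum_iN(\lambda_i\xi)\qquad(\xi\le1).\tag{15}$$
In particular,
$$\Big|\sum_ip_iG(\lambda_i\xi)\Big|\le C\xi/\delta\qquad(\xi\le1).\tag{16}$$
For fixed $\delta$, (13) shows that $G(\xi)\to1$ as $\xi\to0$. Hence $\sum_ip_i=0$, and so $d\ge1$.

Let $k$ be the first index with $p_k\ne0$. By (15), for $\xi\le1$,
$$N(\xi)\le C\sum_{i>k}N(\xi\lambda_i/\lambda_k)+C\xi\sum_{i\le k}N(\xi\lambda_i/\lambda_k).$$
Choose first a large exponent $q$ and then a small $\xi_1\in(0,1)$, both independent of $\delta$. Then $\tilde N(\xi)=\xi^qN(\xi)$ satisfies
$$\tilde N(\xi)\le\tfrac12\max_{i\ne k}\tilde N(\xi\lambda_i/\lambda_k)\qquad(\xi\le\xi_1).\tag{17}$$

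### 4.2 Small Divisors

Write $\tau_i=\log\lambda_i$ and $\tau=(\tau_1,\dots,\tau_d)$. Let $e_1,\dots,e_d$ be the unit vectors of $\mathbb Z^d$, and let $e_0=0$. For lattice points, $|v|$ denotes the maximum norm.

Fix $B>0$. For a large real $j$, put
$$R=e^{B\sqrt j},\qquad\delta=e^{-2j}.$$
A point $v\in\mathbb Z^d$ is *admissible* if $|v|\le3R$ and $0\le\tau\cdot v\le j$. A *path* is a sequence of admissible points with steps in $\{e_1,\dots,e_d\}$. A path has at most $Cj$ points.

To iterate (14), we must control products of values of $1/P_0$ along paths. We count level by level, as in the theory of greedy lattice animals [9].

**Lemma 4.1** There is a constant $C_B$ such that, for each large $j$, some $\xi_*\in[\xi_1/2,\xi_1]$ has the following property. The numbers
$$Y_v=\log^+\big(1/|P_0(\xi_*e^{\tau\cdot v})|\big)$$
are at most $C_B\sqrt j$ at all admissible points, and their sum along any path is at most $C_Bj$.

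*Proof.* The real translates of $P_0$ lie in a compact family of nonzero entire functions. By Rouché's theorem and the minimum principle, on every unit interval $|P_0(\xi)|\ge c\prod|\xi-z_i|$, with a bounded number of factors and a uniform $c$. So there is an $\alpha\in(0,1]$ with this property: within any interval of length $l\ge\xi_1/2$, and for any $m\ge1$, the set where $|P_0|\le e^{-m}$ is covered by at most $Cl$ intervals of length $e^{-\alpha m}$.

Choose $\xi_*$ uniformly at random. If $t_1\ge1$ and $t_{i+1}\ge e^mt_i$, applying this covering at the successive scales gives
$$\operatorname{Prob}\big(|P_0(t_i\xi_*)|\le e^{-m}\text{ for }i=1,\dots,s\big)\le(Ce^{-\alpha m})^s.\tag{18}$$
Let $B'=4dB/\alpha$. By the case $s=1$, with probability tending to $1$ we have $Y_v\le B'\sqrt j$ at all admissible points.

For an integer $1\le m\le B'\sqrt j$, take $s=s_m=\lceil j/m^3+B'\sqrt j/m\rceil$. Coordinates are nondecreasing along a path. Hence the number of $s$-point sets that lie on a path is at most
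$$(7R)^d\binom{\lceil Cj\rceil+s}{s}^d\le(7R)^d(Cm^3)^{ds}.$$
Call such a set bad if its values of $\tau\cdot v$ are at least $m$ apart and all its $Y_v$ are at least $m$. By (18), the probability that a bad set exists is at most
$$(7R)^d\,(Cm^{3d}e^{-\alpha m})^{s}\le(7R)^de^{-\alpha B'\sqrt j/2}=7^dR^{-d},$$
provided that $m\ge m_1$, a constant. So we can choose $\xi_*$ satisfying the pointwise bound and having no bad set for any such $m$.

Each step increases $\tau\cdot v$ by at least $\tau_1$. A path therefore contains at most $Cms_m$ points with $Y_v\ge m$, and along it
$$\sum Y_v\le Cj+C\sum_{m_1\le m\le B'\sqrt j}\Big(\frac j{m^2}+B'\sqrt j+m\Big)\le C_Bj.\qquad∎$$

With this $\xi_*$, write $N_v$ and $G_v$ for the values of $N$ and $G$ at $\xi_*e^{\tau\cdot v}$.

**Lemma 4.2** For large $j$, we have $|G_v|\le e^{-j}$ whenever $|v|\le R$ and $-4j\le\tau\cdot v<0$.

*Proof.* At admissible points, $\delta\xi\le e^{-j}$ while $|P_0(\xi)|\ge e^{-C_B\sqrt j}$. So (14) gives
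$$N_v\le Ce^{Y_v}\max_{i\ge1}N_{v+e_i}.$$
Start at an admissible $v$ with $|v|\le2R$, and follow maximizing steps until $\tau\cdot v$ exceeds $j$. By Lemma 4.1 and (13), the starting value satisfies $N_v\le C_re^{Cj-rj}$, where $C$ does not depend on $r$.

Now start at a point as in the statement, and follow maximizing steps in (17). Stop when $\tau\cdot v\ge0$, or after $\lfloor R\rfloor$ steps. In the first case we have reached a point of the kind just treated. In the second we have gained a factor $2^{-\lfloor R\rfloor}$. Thus the starting value satisfies
$$N_v\le Ce^{4qj}\big(C_re^{Cj-rj}+2^{-R}\big).$$
Fix $r$ large enough, and use $|G_v|\le4e^{2j}N_v$. ∎

### 4.3 Comparing High and Low Frequencies

It remains to carry Lemma 4.2 down to the frequencies where $G$ is close to $1$. Iterating (17) that far would lose too much. Instead, we pair (16) with a solution of the adjoint recurrence whose size is only polynomial in the number of steps.

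*Proof of Theorem 2.* Suppose that the dependent sigmoid $\sigma$ satisfies the hypothesis. Take a large $X$ for which the assumed inequality holds, and put
$$n=3\log X,\qquad j=\tfrac a3(\log\log X)^2.$$
Then $r_\sigma(X)\le e^{-3j}$ and $n=3e^{\sqrt{3j/a}}$.

For $\zeta\in\mathbb C^d$, let $p(\zeta)=p_0+\sum_{i\ge1}p_ie^{\zeta_i}$. Since the $\tau_i$ are distinct, $p(s\tau)$ has a zero of some finite order $\mu\ge1$ at $s=0$. Choose $B$, independently of $X$, so that $R\ge n^{\mu+2}$. Put $\kappa=n^{-\mu-1}$. For $|s|=1/n$ and complex $k$ with $|k|\le2\kappa$, we have $|p(s\tau+\mathrm ik)|\ge cn^{-\mu}$.

For $x\in\mathbb R^d$, define
$$K(x)=\frac1{2\pi\mathrm i}\oint_{|s|=1/n}\int_{\tau^\perp}\chi(|k|/\kappa)\,\frac{e^{-(s\tau+\mathrm ik)\cdot x}}{p(s\tau+\mathrm ik)}\,dk\,ds.$$
(If $d=1$, the inner integral means evaluation at $k=0$.) By Cauchy's theorem,
$$\sum_ip_iK(x-e_i)=0.\tag{19}$$
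Let $x^\perp$ be the projection of $x$ on $\tau^\perp$. By (G),
$$|K(x)|\le Cn^\mu\exp\big(-c\sqrt{\kappa|x^\perp|}\big)\qquad\text{if }|\tau\cdot x|\le2n.\tag{20}$$

Let $\theta=\sum_ip_i\mathbf 1_{(-n-\tau_i,\,-n]}$. As $\sum_ip_i=0$,
$$\int\theta(t)e^{-st}\,dt=\frac{e^{sn}p(s\tau)}s.$$
Fourier inversion on $\tau^\perp$, followed by the residue theorem, now gives
$$\int_{\mathbb R^d}K(x)\,\theta(\tau\cdot x)\,dx=\frac{(2\pi)^{d-1}}{|\tau|}.$$
Averaging over the unit cube, we find $y\in[0,1]^d$ such that, with $t_v=\tau\cdot(v+y)$,
$$\Big|\sum_vK(v+y)\,\theta(t_v)\Big|\ge\frac{(2\pi)^{d-1}}{|\tau|}.\tag{21}$$

Let $H_v=G_v$ if $-n<t_v\le-3j$, and $H_v=0$ otherwise. Set
$$\Delta_v=\theta(t_v)-\sum_ip_iH_{v+e_i}.$$
By (19), the sum in (21) equals $\sum_vK(v+y)\Delta_v$. All these sums converge absolutely, by (20).

The numbers $\Delta_v$ vanish unless $-n-\tau_d<t_v\le-3j$, and they are always $O(e^{2j})$. When $|v|\le R-1$ they are $O(e^{-j})$, for the following reasons.

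- If $t_v\le-n$, the values of $G$ involved are $1+O(X^{-2}+e^{-j})=1+O(e^{-j})$ by (13). The main terms cancel $\theta(t_v)$.
- If $-n<t_v\le-3j-\tau_d$, the bound follows from (16).
- If $-3j-\tau_d<t_v\le-3j$, it follows from Lemma 4.2.

By (20), the sum of $|K(v+y)|$ over this range of $t_v$ is at most $n^C$. The points with $|v|>R-1$ have $\kappa|(v+y)^\perp|\ge n/2$, so they contribute at most $n^Ce^{-c\sqrt n}$ to that sum. The left side of (21) is therefore at most
$$Cn^C\big(e^{-j}+e^{2j-c\sqrt n}\big).$$
Since $n=3e^{\sqrt{3j/a}}$, this tends to zero as $X\to\infty$, contradicting (21). ∎

**Remark 4.3** The sigmoids of Theorem 1 necessarily oscillate. If a smooth sigmoid has bounded variation, then $G(\xi)$ is an average, over $[(1-\delta)\xi,(1+\delta)\xi]$, of the continuous function $\frac12\widehat{\sigma'}$. So $G(\xi)\to1$ as $\xi\to0$, uniformly in $\delta$, and Lemma 4.2 rules out a dependence relation. Nor can the smoothness in Theorem 2 be reduced to a fixed number of derivatives. Integrated centered B-splines, suitably normalized, are odd, have any prescribed finite smoothness, and equal $\pm1$ outside a bounded interval, yet they satisfy two-scale relations. □
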